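# On-line Learning of Rectangles over Arbitrary Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the learning of axis-parallel rectangles when the domain is an arbitrary finite set $X\subset\mathbf R^d$ and all hypotheses must be rectangles. The algorithm of Chen and Maass needs $O(d^2\log|X|)$ counterexamples. One factor $d$ is the price of "credit assignment": a negative counterexample does not show which side of the hypothesis is wrong. Over a grid, membership queries remove this price, because the learner can vary one coordinate at a time. We ask:

> What does credit assignment cost if the learner may experiment, but only with the points that happen to belong to the domain?

In the worst case it costs a factor of about $\sqrt d$. We construct a deterministic algorithm that learns rectangles over any $X$ from $O(d\log|X|)$ counterexamples and $O(d^{3/2}\log d\,\log|X|)$ membership queries. It decides which sides to suspect by guessing a few of the counterexamples that it will receive *later*. The exponent $3/2$ is optimal: for every $\varepsilon>0$ there are domains of size polynomial in $d$ that require $d^{3/2-\varepsilon}$ queries. Without membership queries, there are domains of polynomial size that require $d^{2-\varepsilon}$ counterexamples.

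## 1 Introduction

For a set $X\subset\mathbf R^d$ of $m\ge2$ points, where $d\geq 2$, we consider the concept class

$$BOX(X):=\{\emptyset\}\cup\Big\{X\cap\prod_{i=1}^d[a_i,b_i]\ \Big|\ a_i\le b_i\text{ for }i=1,\dots,d\Big\}.$$

Its members are called *boxes* or *rectangles*. One may think of $X$ as a table of existing objects with $d$ numerical attributes.

We use the usual models of exact learning (see [A], [L], [MT]). The learner knows $X$ and has to find a target $C_T\in BOX(X)$. If it proposes a hypothesis $H\in BOX(X)$ other than $C_T$, the environment returns a *positive counterexample* (PCE) from $C_T-H$ or a *negative counterexample* (NCE) from $H-C_T$. Learning ends when $C_T$ is proposed. $LC(BOX(X))$ is the worst-case number of counterexamples of the best deterministic learner. In the second model the learner may also ask *membership queries* "$y\in C_T$?" for points $y\in X$. $LC\text{-}MEMB(BOX(X))$ is defined in the same way, counting counterexamples and membership queries together. Neither measure charges for computation. Logarithms have base 2.

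If arbitrary subsets of $X$ are allowed as hypotheses, then the HALVING algorithm ([A], [L]) needs only $O(d\log m)$ counterexamples. For hypotheses that are boxes, Chen and Maass [CM] proved the bound $O(d^2\log n)$ over the grid $\{1,\dots,n\}^d$, and Auer [Au] showed that this is optimal up to a factor $\log d$ for large $n$. Replacing coordinates by their ranks, one obtains from [CM] that $LC(BOX(X))=O(d^2\log m)$ for every $X$.

Chen and Maass identified the main obstacle as a *credit assignment problem*. An NCE shows that some side of the hypothesis has to move inwards, but it does not say which. Over the grid this problem disappears once membership queries are allowed: after the first PCE one finds each side by binary search along a line. A general domain need not contain two points on any axis-parallel line. A point that is used to test one side may then be negative on account of another, so each experiment poses a credit assignment problem of its own.

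The general method for combining the two kinds of queries simulates HALVING by testing a short certificate that the majority vote is not an admissible hypothesis ([H], [HPRW]; see also [BCGS], [CF]). For boxes such certificates have up to $2d+1$ points. This again gives $O(d^2\log m)$, apart from a saving of a factor $\log d$ from a greedy ordering of the tests. We know of no better bound for $LC\text{-}MEMB(BOX(X))$.

Bounds that are nearly linear in $d$ are known for arbitrary point sets when the feedback is richer. Hopkins, Kane, Lovett and Moshkovitz [HKLM] use queries that name a violated coordinate. Kontonis, Ma and Tzamos [KMT] use queries about whole regions. Black, Mazumdar, Saha and So [BMSS] use only label queries, but assume that *every* label class is a box. In our setting the negative points have no such structure, and membership queries alone are of little use, since every singleton is a box.

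We determine the optimal exponent of $d$ in both of our models. The infimum of all $\alpha$ such that $O(d^\alpha\log|X|)$ queries suffice for all $d$ and $X$ is as follows.

| Hypotheses | Membership queries | Exponent | Source |
|---|---|---|---|
| arbitrary sets | with or without | $1$ | HALVING; $d$ unit vectors are shattered |
| boxes | with | $3/2$ | Theorems 3.1 and 5.1 |
| boxes | without | $2$ | [CM] and Theorem 4.1 |

The last line does not follow from Auer's bound, since over the grid $d^2\log n$ equals $d\log|X|$. Both of our lower bounds use domains with only polynomially many points.

Section 2 describes the main component of the new algorithm. It tests a certificate in such a way that either the queries are paid for by the information they yield, or very few suspects remain. In section 3 we show that the second outcome can be limited to $O(\sqrt d\log m)$ occurrences. Sections 4 and 5 contain the lower bounds, which rest on a common construction.

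## 2 A Procedure for Testing Witnesses that Pays for Its Queries

Let $q\ge2$ and $D\le q^2$ be positive integers. In this section we are given

- a set $V_0$ of concepts with $C_T\in V_0$,
- *witnesses* $y^1,\dots,y^D\in X$, not necessarily distinct, each of which lies in more than half of the concepts in $V_0$,
- weights $\mu_1,\dots,\mu_D\ge1$ with $\sum_i\mu_i\le5q^2$.

We write $\mu(I):=\sum_{i\in I}\mu_i$ and set

$$Z(C):=\{i\mid y^i\notin C\},\qquad \rho:=\lceil\log q\rceil,\qquad\gamma:=q/\rho,\qquad\lambda:=40q\rho .$$

During the procedure, $V$ is the set of concepts in $V_0$ that agree with the answers so far, and $F$ is the total weight of the indices that have been tested with answer "no". For $s\ge1$ we put

$$U_s:=\{C\in V\mid\mu(Z(C))\ge(s+1)\gamma\}.$$

We say that the procedure is in *stage* $s$ if $(s-1)\gamma\le F<s\gamma$.

**Definition of the procedure INQUIRY:**

For $t=1,2,\dots$ do the following. Let $s$ be the current stage. Choose an untested index $i$ that lies in $Z(C)$ for as many $C\in U_s$ as possible, and test it by asking "$y^i\in C_T$?". If afterwards

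$$|V|\le|V_0|/2\quad\text{and}\quad t\le\lambda\log(|V_0|/|V|),\tag{1}$$

then stop and call the inquiry *paid*. If (1) fails and $t=D$, then stop and call it *unpaid*.

Greedy ordering of tests is used in a similar way in [H]. Our procedure, however, does not necessarily stop at the first "no". That answer halves $V$, but it may come too late to justify the queries spent on it. The stages ensure that a long inquiry can remain unpaid only if the negative witnesses have small total weight.

**Theorem 2.1** *After an unpaid inquiry the learner knows $Z(C_T)$, and $\mu(Z(C_T))<q$.*

The proof uses two lemmata.

**Lemma 2.2** *An answer "yes" in stage $s$ multiplies $|U_s|$ by at most $2^{-8/\lambda}$.*

**Proof:** For $C\in U_s$ the tested part of $Z(C)$ has weight $F<s\gamma$, so the untested part has weight more than $\gamma$. Hence

$$\sum_{i\text{ untested}}\mu_i\cdot|\{C\in U_s\mid i\in Z(C)\}|\ \ge\ \gamma|U_s|.$$

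The chosen index therefore lies in $Z(C)$ for at least a fraction $\gamma/(5q^2)=8/\lambda$ of all $C\in U_s$. The answer "yes" removes these concepts, and $1-8/\lambda\le2^{-8/\lambda}$. ∎

**Lemma 2.3** *Assume that an inquiry is unpaid and $\mu(Z(C_T))\ge q$. For $0\le s\le\rho$ let $\tau_s$ be the number of queries after which $F\ge s\gamma$ holds for the first time. Then*

*a) $\tau_1>4q$,*

*b) $\tau_{s+1}>8(\tau_s-\tau_{s-1}-q)$ for $1\le s<\rho$.*

**Proof:** All indices get tested and $\rho\gamma=q$, so the $\tau_s$ exist. One of the first $\tau_1$ answers is "no", and from then on $|V|<|V_0|/2$. Since (1) never holds, we have

$$t>\lambda\log(|V_0|/|V|)\quad\text{after the $t$-th query, for every }t\ge\tau_1.\tag{2}$$

a) By (2), $\tau_1>\lambda>4q$.

b) Each "no" increases $F$ by at least 1. Thus at most $q$ of the first $\tau_\rho$ answers are "no". The queries numbered $\tau_{s-1}+1,\dots,\tau_s$ are asked in stage $s$, and at least $\tau_s-\tau_{s-1}-q$ of them are answered "yes". The set $U_s$ never grows. After $\tau_{s+1}$ queries every $C\in V$ satisfies $\mu(Z(C))\ge F\ge(s+1)\gamma$, so that $V=U_s$. At that moment Lemma 2.2 gives

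$$\log(|V_0|/|V|)\ge\frac8\lambda(\tau_s-\tau_{s-1}-q).$$

Now apply (2) with $t=\tau_{s+1}$. ∎

**Proof of Theorem 2.1:** An unpaid inquiry tests all indices, so it determines $Z(C_T)$. Suppose that $\mu(Z(C_T))\ge q$. We claim that $\tau_s\ge4q$ and $\tau_s\ge2\tau_{s-1}$ for $1\le s\le\rho$. For $s=1$ this follows from Lemma 2.3 a), as $\tau_0=0$. If it holds for some $s<\rho$, then $\tau_s-\tau_{s-1}-q\ge\tau_s/4$, and Lemma 2.3 b) yields $\tau_{s+1}>2\tau_s$. Consequently $\tau_\rho\ge4q\cdot2^{\rho-1}\ge2q^2>D$, a contradiction. ∎

## 3 A Learning Algorithm for BOX(X) whose Query Bound is Subquadratic in d

Set $D:=2d$ and $q:=\lceil\sqrt D\rceil$. For $x\in X$ and $i\le d$ we write $x_{d+i}:=-x_i$, and we call the indices $1,\dots,D$ *sides*. The smallest box that contains $Y\subseteq X$ is

$$\mathrm{hull}(Y):=\{x\in X\mid\text{for every side }i\text{ there is some }y\in Y\text{ with }y_i\ge x_i\}.$$

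A nonempty box is determined by its $D$ maxima. Hence $\log|BOX(X)|\le L:=D\log(m+1)$.

A side $i$ is *guilty* for $x$ if $y_i<x_i$ for all $y\in C_T$. Since $C_T=\mathrm{hull}(C_T)$, every $x\in X-C_T$ has a guilty side. A side $i$ is a *suspect* for $x$ if $y_i<x_i$ for all positive examples $y$ received so far, whether as PCE's or through membership queries. Guilty sides are always suspects.

The algorithm maintains the following data.

- The set $V$ of boxes that agree with all answers.
- A set of *charges* $\langle i,\theta\rangle$, initially empty. Such a charge asserts that $y_i<\theta$ for all $y\in C_T$. As in [CM], blame may be assigned wrongly. The charge is cancelled when a positive example $y$ with $y_i\ge\theta$ is received.
- The sequence $x^1,x^2,\dots$ of those NCE's that led to unpaid inquiries.
- A weight $\omega(T)$, initially 1, for every *scenario* $T$. A scenario is a subset of $X$ with at most $q$ points.

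**Definition of the learning algorithm FORECAST:**

Assume that $j-1$ unpaid inquiries have occurred so far. The next round proceeds as follows.

1. Let $V_0:=V$, and let $G$ be the set of points that lie in more than half of the boxes in $V_0$. Propose the box
$$H:=\{x\in\mathrm{hull}(G)\mid x_i<\theta\text{ for every uncancelled charge }\langle i,\theta\rangle\}.$$
If a PCE is returned, update $V$ and the charges, and end the round.

2. If an NCE $x$ is returned, let $S$ be its set of suspects. For each scenario $T$ form the *list*
$$\Lambda(T):=\{i\in S\mid y_i<x_i\text{ for all }y\in T-\{x^1,\dots,x^{j-1}\}\}.\tag{3}$$
Replace each list that has more than $2q$ elements by $\emptyset$. Let $p_i$ be the fraction of the total weight that belongs to scenarios $T$ with $i\in\Lambda(T)$.

3. For each side $i$ choose a witness $y^i\in G$ with $y^i_i\ge x_i$. Run INQUIRY with $V_0$ and the weights $\mu_i:=1+2qp_i$. Then update $V$ and the charges according to all answers of this round.

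4. If the inquiry was unpaid, set $x^j:=x$, $S_j:=S$ and $Z_j:=\{i\mid y^i\notin C_T\}$. Add the charges $\langle i,x_i\rangle$ for all $i\in Z_j$. Halve the weight of every scenario $T$ with $\Lambda(T)\cap Z_j=\emptyset$.

The witnesses exist because $x\in\mathrm{hull}(G)$. Since $\sum_ip_i\le2q$, we have $\sum_i\mu_i\le D+4q^2\le5q^2$. So the assumptions of section 2 hold.

A scenario is a guess at a few future members of the sequence $x^1,x^2,\dots$. A correct charge is never cancelled, so all later NCE's respect it. Thus a scenario can rule out each side on which one of its future points reaches as far as $x$.

**Theorem 3.1** *For every $X\subset\mathbf R^d$ with $|X|=m$, the algorithm FORECAST learns $BOX(X)$ with $O(d\log m)$ counterexamples and $O(d^{3/2}\log d\,\log m)$ membership queries.*

We first bound the number of unpaid inquiries. Consider any finite initial part of a learning process, and let $P$ be the number of unpaid inquiries in it.

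**Lemma 3.2** *Let $1\le j\le P$.*

*a) $|Z_j|<q$, and the numbers $p_i$ of the round of $x^j$ satisfy $\sum_{i\in Z_j}p_i<1/2$.*

*b) If $i$ is guilty for $x^j$, then $i\in S_j\cap Z_j$, and $x^l_i<x^j_i$ for all $l>j$. In particular $x^1,\dots,x^P$ are distinct.*

*c) If $l>j$ and $i\in S_l-Z_j$, then $x^l_i>x^j_i$.*

**Proof:** Let $y^1,\dots,y^D$ be the witnesses in the round of $x^j$.

a) Theorem 2.1 gives $|Z_j|+2q\sum_{i\in Z_j}p_i<q$.

b) A guilty side $i$ is a suspect, and $y^i_i\ge x^j_i$ implies $y^i\notin C_T$. So $i\in S_j\cap Z_j$, and the charge $\langle i,x^j_i\rangle$ is added. No positive example can cancel it. Every later hypothesis respects it, and hence so does every later NCE.

c) Since $i\notin Z_j$, the witness $y^i$ was received as a positive example. Since $i$ is later a suspect for $x^l$, we have $x^l_i>y^i_i\ge x^j_i$. ∎

**Lemma 3.3** *There is a scenario whose weight is halved at most $q$ times in these $P$ rounds.*

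**Proof:** We construct a set $J\subseteq\{1,\dots,P\}$ backwards in time. For $j=P,P-1,\dots,1$ put $j$ into $J$ if and only if

$$S'_j:=S_j-\bigcup_{l\in J,\ l>j}S_l$$

has at least $q$ elements. The sets $S'_j$ with $j\in J$ are disjoint, so $|J|\le D/q\le q$. Hence $T:=\{x^l\mid l\in J\}$ is a scenario.

It suffices to show that $\omega(T)$ is not halved in the round of $x^j$ if $j\notin J$. Since the points $x^l$ are distinct, we have

$$T-\{x^1,\dots,x^{j-1}\}=\{x^l\mid l\in J,\ l>j\}.$$

By Lemma 3.2 c), the set (3) is contained in $S'_j\cup Z_j$. It therefore has fewer than $2q$ elements and is not replaced by $\emptyset$. By Lemma 3.2 b), a guilty side of $x^j$ belongs both to this set and to $Z_j$. Thus $\Lambda(T)\cap Z_j\ne\emptyset$. ∎

**Lemma 3.4** $P\le5q\log(m+1)$.

**Proof:** We use the weighted majority argument of [LW]. By Lemma 3.2 a), the scenarios whose lists meet $Z_j$ carry less than half of the total weight. So each unpaid inquiry multiplies the total weight by at most $3/4$. Initially the total weight is at most $(m+1)^q$. Lemma 3.3 gives

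$$2^{-q}\le(3/4)^P(m+1)^q .$$

Hence $P\le q(1+\log(m+1))/\log(4/3)\le5q\log(m+1)$. ∎

**Proof of Theorem 3.1:** The set $V$ never grows and always contains $C_T$. A round with a PCE outside $G$ reduces $|V|$ by at least half, and so does a round with a paid inquiry. There are at most $L$ rounds of these two kinds.

A PCE in $G$ lies in $\mathrm{hull}(G)-H$, so it cancels a charge. By Lemma 3.2 a), at most $qP$ charges are added. All remaining counterexamples lead to unpaid inquiries. Thus the number of counterexamples is at most $L+qP+P=O(d\log m)$.

By (1), the paid inquiries together ask at most $\lambda L$ membership queries. The unpaid ones ask $DP$. The sum is $O(d^{3/2}\log d\,\log m)$. These bounds hold for every finite initial part of the process, so the process ends with the hypothesis $C_T$. ∎

**Remark 3.5** *Lemma 3.3 is reminiscent of the existence of small, approximately stable committees in voting theory [JMW], with sides as voters and points as candidates. In our case the order in time makes a greedy choice sufficient.*

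## 4 A Lower Bound for Learning without Membership Queries over Small Domains

**Theorem 4.1** *For every $\varepsilon>0$ there is a constant $c$ such that for all sufficiently large $d$ some $X\subset\mathbf R^d$ with $|X|\le d^c$ satisfies $LC(BOX(X))\ge d^{2-\varepsilon}$.*

The adversary works in phases, in the spirit of Auer's lower bound for the grid [Au]. In phase $j$ it insists on a single NCE with a large set $S_j$ of suspects, and it clears these one by one. Some suspect must remain guilty, and all later sets $S_{j'}$ will avoid it. The difficulty is that a small domain offers only polynomially many sets, whereas the learner decides which suspects get cleared. We now construct suitable sets. They will be used again in section 5.

Let $a\ge2$ be an integer, let $g\ge4$ be even, and let $k\ge1$. Put

$$\Sigma:=\mathbf Z_a\times\{1,\dots,g\},\qquad N:=|\Sigma^k|=(ag)^k,\qquad E:=(g/2)^k,\qquad w:=a^{k-1}E^{1-2/a}.$$

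Let $\mathcal S$ be the family of all sets $A_1\times\dots\times A_k$ with $A_1,\dots,A_k\subseteq\Sigma$. It contains $\emptyset$ and all singletons, and $|\mathcal S|\le2^{agk}\le N^{ag}$.

Consider the ordered tree of depth $k$ in which each inner node has $g/2$ children. Number its leaves $1,\dots,E$ from left to right. A *labelling* assigns to each node $v$ other than the root a function $f_v:\mathbf Z_a\to\{1,\dots,g\}$, such that $f_u(\alpha)\ne f_v(\alpha)$ for all $\alpha$ and all distinct siblings $u,v$. We identify $f_v$ with its graph, which is a subset of $\Sigma$. If $v_1,\dots,v_k$ is the path from a child of the root to leaf $j$, we define

$$\Gamma_j:=\prod_{l=1}^kf_{v_l},\qquad S_j:=\prod_{l=1}^k\Big(\Sigma-\bigcup\{f_u\mid u\text{ is a sibling to the left of }v_l\}\Big)\in\mathcal S.$$

**Lemma 4.2** *$\Gamma_j\subseteq S_j$, and $\Gamma_j\cap S_{j'}=\emptyset$ for all $j'>j$.*

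**Proof:** The first claim holds because the graphs of siblings are disjoint. For the second, let $l$ be the first level at which the paths to $j$ and $j'$ differ. There $v_l$ is a sibling to the left of the node on the path to $j'$. So the $l$-th factors of $\Gamma_j$ and $S_{j'}$ are disjoint. ∎

For $\bar\alpha=\langle\alpha_1,\dots,\alpha_k\rangle\in\mathbf Z_a^k$, the *cell* $S_j[\bar\alpha]$ consists of those words in $S_j$ whose $l$-th letter has first component $\alpha_l$ for every $l$. Each cell has between $E$ and $g^k$ elements. The set $\mathbf Z_a^k$ is partitioned into $a^{k-1}$ *diagonals* $\{\bar\alpha+\langle r,\dots,r\rangle\mid r\in\mathbf Z_a\}$.

For $W\subseteq S_j$ take the diagonal whose cells together contain the fewest elements of $W$, breaking ties by a fixed order. Let $R(S_j,W)$ be the union of its cells, with the elements of $W$ removed. Then

$$R(S_j,W)\subseteq S_j-W\qquad\text{and}\qquad|R(S_j,W)|\le ag^k.\tag{4}$$

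**Lemma 4.3** *(Main Lemma) Assume that for each $j\in\{1,\dots,E\}$ a set $W_j\subseteq S_j$ with $|W_j|\le w$ is given as a function of $S_1,\dots,S_j$. Then there is a labelling such that $R(S_j,W_j)\cap\Gamma_j\ne\emptyset$ for all $j$.*

**Proof:** Choose the labelling uniformly at random. This means that, independently for each inner node and each $\alpha$, the values $f_v(\alpha)$ of its children form a random sequence without repetitions.

Fix $j$, and condition on the labels of all nodes whose leaves all lie to the left of $j$. This fixes $S_1,\dots,S_j$, and therefore $W_j$ and the chosen diagonal. For the nodes $v_1,\dots,v_k$ on the path to $j$, the $ak$ values $f_{v_l}(\alpha)$ are still independent. Each is uniformly distributed over the values that the siblings to the left of $v_l$ do not take at $\alpha$.

Hence $\Gamma_j$ has exactly one element in each cell, and this element is uniformly distributed in the cell. Two distinct members of a diagonal differ in every component. So the elements of $\Gamma_j$ in the $a$ cells of the chosen diagonal are independent.

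Each of these cells has at least $E$ elements, and at most $w/a^{k-1}=E^{1-2/a}$ of them are in $W_j$. The probability that all $a$ elements of $\Gamma_j$ in these cells lie in $W_j$ is thus at most $(E^{-2/a})^a=E^{-2}$. Summing over $j$, the claim fails with probability at most $1/E<1$. ∎

**Proof of Theorem 4.1:** Fix $a\geq 2$ with $4/a<\varepsilon$, and let $g:=2(2a)^{a-1}$. Then $E=N^{1-1/a}$. Take the largest $k$ with $N\le d$, so that $N>d/(ag)$. We use $N$ coordinates indexed by $\Sigma^k$, and set all other coordinates to 0. Write $e_i$ for the unit vectors and $\mathbf 1_S:=\sum_{i\in S}e_i$. The domain is

$$X:=\{j\cdot\mathbf 1_S\mid1\le j\le E,\ S\in\mathcal S\}.$$

It contains the origin $\mathbf 0$ and all points $je_i$, and $|X|\le d^{1+ag}$.

Fix a learner. We let it continue in some fixed way if it receives inconsistent answers. For a given labelling the adversary plays phases $j=1,\dots,E$ of $\lfloor w\rfloor$ steps each. Let $H$ be a hypothesis in phase $j$. If $j\mathbf 1_{S_j}\in H$, this point is returned as an NCE. Otherwise $H$ misses a point of $\{\mathbf 0\}\cup\{je_i\mid i\in S_j\}$, because the hull of this set contains $j\mathbf 1_{S_j}$. The first such point in a fixed order is returned as a PCE.

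Let $W_j$ be the set of all $i$ for which $je_i$ is returned as a PCE in phase $j$. It has at most $w$ elements and depends only on $S_1,\dots,S_j$. Take the labelling from Lemma 4.3, and choose $i_j\in\Gamma_j-W_j$ for each $j$. By Lemma 4.2 the $i_j$ are distinct. Define

$$t_i:=\begin{cases}j-1&\text{if }i=i_j,\\E&\text{if }i\notin\{i_1,\dots,i_E\}.\end{cases}\tag{5}$$

The set $S_j$ contains $i_j$ and none of $i_1,\dots,i_{j-1}$. Therefore

$$t_{i_j}<j,\qquad\text{and}\qquad t_i\ge j\ \text{ for all }i\in S_j-\{i_j\}.\tag{6}$$

So the box with the intervals $[0,t_i]$ contains every PCE and no NCE. With this box as target the learner receives

$$E\lfloor w\rfloor\ge\tfrac12E^{2-2/a}\ge\tfrac12N^{2-4/a}$$

counterexamples. This exceeds $d^{2-\varepsilon}$ for large $d$. ∎

## 5 A Lower Bound which Shows that the Exponent 3/2 is Optimal

**Theorem 5.1** *For every $\varepsilon>0$ there is a constant $c$ such that for all sufficiently large $d$ some $X\subset\mathbf R^d$ with $|X|\le d^c$ satisfies $LC\text{-}MEMB(BOX(X))\ge d^{3/2-\varepsilon}$.*

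Over the domain of section 4, membership queries for the points $je_i$ would reveal each $t_i$ by binary search. We add two kinds of coordinates to prevent this. *Keys* make it useless to query the points of a phase before that phase begins. *Locks* allow the adversary to declare a witness for side $i$ negative without admitting that $i$ is guilty. Each phase uses up about $\sqrt d$ locks, so the adversary can afford about $\sqrt d$ phases of almost $d$ steps each.

**Definition of the domain:**

Fix an even $g\ge6$ with $2/\log g<\varepsilon$, and use the construction of section 4 with $a:=g$. Then $N=g^{2k}$. Take the largest $k$ with $4N\le d$, so that $N>d/(4g^2)$, and identify $\Sigma^k$ with $\mathbf Z_N$ in any way. We use $N$ *main coordinates* with unit vectors $e_i$, $N$ *lock coordinates* with unit vectors $e'_z$ (where $i,z\in\mathbf Z_N$), and $E$ pairs of *key coordinates*. All other coordinates are 0.

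A *key* is a triple $\kappa=\langle S,\sigma,\nu\rangle$ with $S\in\mathcal S$, $\sigma\in\mathbf Z_N^g$ and $\nu\in\{1,\dots,N^2\}$. We identify the keys with the numbers $1,\dots,M$. Let $u(j,\kappa)$ be the vector with entries $\kappa$ and $M+1-\kappa$ in the $j$-th pair of key coordinates, and 0 elsewhere. The domain $X$ consists of $\mathbf 0$ and, for all $j\in\{1,\dots,E\}$ and all keys $\kappa=\langle S,\sigma,\nu\rangle$, the points

$$\begin{aligned}x(j,\kappa)&:=u(j,\kappa)+j\mathbf 1_S,\\ y(j,\kappa,i,r)&:=u(j,\kappa)+je_i+je'_{i+\sigma_r}\qquad(i\in S,\ 1\le r\le g).\end{aligned}$$

These points have *type* $\langle j,\kappa\rangle$, and $i+\sigma_r$ is the *lock* of $y(j,\kappa,i,r)$. Since $M\le N^{g^2+g+2}$, the size of $X$ is polynomial in $d$.

**Definition of the adversary:**

Fix a learner, as before, and a labelling. There are $E$ phases, each of $\lfloor w/g\rfloor$ queries of either kind. The total number of queries is less than $N^2$. The adversary maintains sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq\mathbf Z_N$ of *closed* locks. Whenever it has a choice, it takes the first possibility in a fixed order.

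At the beginning of phase $j$ it selects a key $\kappa_j=\langle S_j,\sigma,\nu\rangle$ such that

(i) for every $i\in\mathbf Z_N$ there is some $r$ with $i+\sigma_r\notin K_{j-1}$,

(ii) no point of type $\langle j,\kappa_j\rangle$ has been queried so far.

During phase $j$ it regards the following points as positive:

- the origin,
- the points $y(j',\kappa_{j'},i,r)$ with $j'<j$ whose lock is not in $K_{j'}$,
- the points $y(j,\kappa_j,i,r)$ whose lock is not in $K_{j-1}$.

It answers membership queries for these points with "yes", and all others with "no".

If a hypothesis contains $x(j,\kappa_j)$, this point is returned as an NCE. By (i), $x(j,\kappa_j)$ lies in the hull of the origin and the points of the third kind. So any other hypothesis misses one of these points, which is then returned as a PCE.

At the end of phase $j$, call a lock *touched* if it is the lock of a point of type $\langle j,\kappa_j\rangle$ that was given as a PCE or received the answer "yes" in this phase. The adversary sets

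$$\begin{aligned}W_j&:=\{i\in S_j\mid i+\sigma_r\text{ is touched for some }r\},\\R_j&:=R(S_j,W_j),\\K_j&:=K_{j-1}\cup\{i+\sigma_r\mid i\in R_j,\ 1\le r\le g\}.\end{aligned}$$

Thus all witnesses of phase $j$ for the sides in $R_j$ become negative. The learner may find out $R_j$, but this does not tell it which member of $R_j$ is guilty.

**Lemma 5.2** *If $k$ is sufficiently large, then a key with (i) and (ii) exists in every phase.*

**Proof:** By (4), $|K_{j-1}|\le E\cdot g\cdot g^{k+1}=g^22^{-k}N$. We choose the shifts $\sigma_1,\dots,\sigma_g$ independently at random, as in Lautemann's covering argument [La]. The probability that (i) fails is at most

$$N(g^22^{-k})^g=g^{2g}(g^2/2^g)^k.$$

Since $g^2<2^g$, this is less than 1 for large $k$. Fewer than $N^2$ points have been queried, so some value of $\nu$ then gives (ii). ∎

**Lemma 5.3** *For some labelling all answers of the adversary agree with one box.*

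**Proof:** Each query touches at most one lock, and each touched lock puts at most $g$ elements into $W_j$. So $|W_j|\le w$. The play up to the end of phase $j$ depends on the labelling only through $S_1,\dots,S_j$. Lemma 4.3 therefore provides a labelling and elements $i_j\in R_j\cap\Gamma_j$ for all $j$.

Let $C$ be the box whose lower ends are 0 and whose upper ends are as follows.

- In the main coordinate $i$ it is the number $t_i$ from (5). Thus (6) holds.
- In the $j$-th pair of key coordinates they are $\kappa_j$ and $M+1-\kappa_j$.
- In the lock coordinate $z$ it is the largest $j\in\{0,\dots,E\}$ with $z\notin K_j$.

We compare $C$ with the answers. The origin lies in $C$ and is always treated as positive.

A point of type $\langle j,\kappa\rangle$ with $\kappa\ne\kappa_j$ exceeds $C$ in one of its two key coordinates. The point $x(j,\kappa_j)$ exceeds $C$ in the main coordinate $i_j$. All these points are always treated as negative.

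It remains to consider a point $y=y(j,\kappa_j,i,r)$ with lock $z$. If $z\in K_j$, then $y$ exceeds $C$ in the lock coordinate $z$. If $z\notin K_j$, then $i\notin R_j$. Hence $i\ne i_j$, and $t_i\ge j$ by (6). So

$$y\in C\iff z\notin K_j .$$

By (ii), no answer about $y$ is given before phase $j$. After phase $j$ the adversary follows exactly this equivalence. If $y$ is declared negative during phase $j$, then $z\in K_{j-1}\subseteq K_j$. If $y$ is declared positive during phase $j$, then $z\notin K_{j-1}$ and $z$ is touched. Since $R_j\cap W_j=\emptyset$, no touched lock is closed at the end of phase $j$. So $z\notin K_j$. ∎

**Proof of Theorem 5.1:** Take the box from Lemma 5.3 as target. Every hypothesis proposed during the $E$ phases receives a counterexample, so the learner has not finished before their end. We have $g^k=N^{1/2}$ and $E^2=N^{1-1/\log g}$. For large $k$ the number of queries is therefore at least

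$$E\Big\lfloor\frac wg\Big\rfloor\ \ge\ \frac{g^kE^{2-2/g}}{2g^2}\ =\ \frac{N^{1/2+(1-1/g)(1-1/\log g)}}{2g^2}\ \ge\ \frac{N^{3/2-2/\log g}}{2g^2}.$$

This exceeds $d^{3/2-\varepsilon}$ for large $d$. ∎

**Remark 5.4** *The domain of Theorem 5.1 is a subset of a grid $\{0,\dots,n\}^d$ with $n$ polynomial in $d$. Over the whole grid $O(d\log d)$ queries suffice. Thus deleting points from a grid can raise $LC\text{-}MEMB$ by a factor $d^{1/2-\varepsilon}$, for any $\varepsilon>0$.*

## 6 Open Problems

Theorem 3.1 bounds the number of queries only. FORECAST counts consistent boxes and maintains up to $(m+1)^q$ weights, so its direct implementation does not run in polynomial time. We do not know whether a learner whose running time is polynomial in $d$ and $m$ can achieve any exponent below 2.

Our lower bounds concern deterministic learners, since the target is chosen after the learner is fixed. The optimal exponents for randomized learners remain open.

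Finally, Theorems 4.1 and 5.1 settle the exponents for domains of polynomial size. It would be interesting to know the exact dependence on both parameters when $\log m$ is as large as a power of $d$, and whether the factor $\log d$ in Theorem 3.1 can be removed.
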